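# Augmenting Paths Govern the Sample Complexity of Topic Models Under Expansion Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anandkumar, Hsu, Javanmard and Kakade showed that exact second-order moments identify a topic model whose topic-word matrix has expanding support and generic weights. We ask which support graphs make this identification stable. The answer is given by the augmenting depth $\tau$, the largest possible length of a shortest augmenting path. For every zero pattern of full generic column rank, we prove that noise of size $\sigma$ on the non-zero entries raises the least singular value to order $\sigma^\tau$, and that this exponent is exact. As a consequence, a family of bounded-degree expanding graphs has smoothed polynomial sample complexity if and only if its depth is bounded. Under the original expansion condition, exponentially many words can be necessary even for a well-conditioned matrix with constant noise. Strengthening the condition by any fixed factor $1+\beta$ gives polynomial sample complexity for bounded degrees and constant noise.

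## 1 Introduction

Latent variable models explain many observed quantities through a few hidden ones. Identifiability ensures that the explanation is unique. To find it from data, one also needs stability: different explanations must produce noticeably different observations.

For topic models with arbitrarily correlated topics, Anandkumar, Hsu, Javanmard and Kakade [1] gave a graphical criterion for identifiability. Suppose that each topic uses at most $d$ words, and let $N(S)$ be the set of words used by a set $S$ of topics. They require
$$|N(S)|\ge |S|+d\qquad\text{whenever }|S|\ge2. \tag{1}$$
They also require generic weights, and show that any matrix acquires these when its non-zero entries are perturbed by continuous noise. Their analysis uses exact moments.

In that setting, the size of the noise is irrelevant, and all graphs satisfying (1) are equally good. We ask the quantitative question: *how much stability does noise of size $\sigma$ provide, and which feature of the graph decides this?*

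### 1.1 Summary of contributions

**Conditioning of a zero pattern.** Take a matching between words and topics, an unmatched topic, and a shortest augmenting path from that topic. Let $\tau(G)$ be the largest length that can arise. Every perturbed matrix with $n$ rows and support $G$ has least singular value at least $\sigma^{\tau}n^{-O(\tau)}$ with high probability. Some have least singular value at most $(4d\sigma)^\tau$ (Theorem 3.1). This result needs no expansion beyond Hall's condition.

**Learning topic models.** For every known graph satisfying (1), the exponent of $1/\sigma$ in the sample complexity equals, up to absolute constants, the largest depth left after deleting one topic and its words (Theorems 3.3 and 4.1). For bounded degrees, a number of documents polynomial in the model size and $1/\sigma$ suffices exactly when $\tau(G)$ is bounded, whether or not the graph is known (Corollary 4.2).

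**Additive and multiplicative expansion.** Under (1), estimating $k$ topics to constant accuracy can require $2^{(k-1)/3}$ words, even with degrees at most three and $\sigma=1/10$ (Theorem 4.3). If the right side of (1) is multiplied by $1+\beta$, then polynomially many documents suffice for fixed $\beta$, $\sigma$ and maximum degree (Theorem 5.1).

### 1.2 Our techniques

**From minors to matchings.** A minor is an affine function of each entry, so its logarithmic derivatives are rarely large. We use this to show that a vector annihilated by all rows but one comes with a matching. Each of those rows is matched to a coordinate nearly as large as any that the row involves. The vector therefore decays slowly along an augmenting path, and the remaining row cannot miss it.

**From matchings to indistinguishable models.** Conversely, large weights on a matching and small weights elsewhere produce a vector that decays geometrically until an unmatched word is reached. This vector lets us alter one topic and compensate in the topic proportions.

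### 1.3 Related work

**Learning topic models.** The criterion of [1] builds on the sparsest-vector approach of Spielman, Wang and Wright [16], and was extended to overcomplete models in [3]. Finite-sample guarantees are known for Dirichlet proportions [2], under anchor words [4], and for sufficiently scattered proportions [7]. We know of no finite-sample analysis under (1) alone. The general program of making identifiability theorems robust appears in [6].

**Zero-preserving perturbations.** The closest precursor of Theorem 3.1 is the work of Sankar, Spielman and Teng [14]. They prove polynomial conditioning for dense perturbations, and for symmetric matrices whose diagonal and non-zero entries are perturbed. They observe that a bidiagonal matrix can remain ill-conditioned. Our test vector generalizes that example, and test vectors on two-layer trees appear in [10]. The relation between orders of vanishing of minors and weighted matchings is classical [11].

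**Structured random matrices.** Least singular value bounds are known for dense structured profiles [8, 13] and for noise at random sparse locations [15, 17]. Tikhomirov [18] treats arbitrary profiles with a large scalar shift, and obtains a bound that is nearly optimal for the worst profile. These models allow shifts outside the noise pattern, which ours does not. Theorem 3.1 differs in giving the exact exponent for each individual pattern, square or rectangular. The proof of Theorem 5.1 uses established ideas from this literature: lattice nets, and the use of expansion to spread out almost-null vectors [12, 17].

## 2 Model and conditions for stability

**Notation.** The graph $G$ is bipartite, with words $[n]$ and topics $[k]$. We write $N_j=N(\{j\})$, $d$ for the largest degree of a topic, and $\Delta$ for the largest degree of any node. Unmarked norms are Euclidean or spectral, and $s(M)=\min_{\|x\|=1}\|Mx\|$. The $j$-th column of $A$ is $a_j$, and $\mathbf 1$ is the all-ones vector. The letter $C$ denotes absolute constants.

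### 2.1 Topic models with smoothed weights

The columns of $A\in\mathbb R^{n\times k}$ are probability vectors with supports $N_j$. Each document draws an independent vector $h$ from a distribution on the simplex. Its words $x_1,x_2,\dots$ are then drawn independently from $Ah$ and encoded as basis vectors. With $H=\mathbb E[hh^\top]$,
$$\mathrm{Pairs}=\mathbb E[x_1x_2^\top]=AHA^\top .$$

**Condition 1 (Non-degeneracy).** $H\succeq\lambda I$, where $\lambda>0$.

**Condition 2 (Expansion).** We have $k\ge2$, and $G$ satisfies (1).

Condition 2 implies that $|N_j|\ge2$ and that no support contains another.

For $\sigma\in(0,1]$, call a random matrix *$\sigma$-smooth on $G$* if it vanishes off the edges, and its entries on the edges are independent, lie in $[-1,1]$, and have densities at most $1/\sigma$. This formulation follows [5]. It includes fixed weights plus uniform noise of width $\sigma$.

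**Condition 3 (Smoothed weights).** The matrix $A$ is obtained by normalizing the column sums of a non-negative $\sigma$-smooth matrix $B$ on $G$.

By [1, Remark 2.2], these conditions almost surely imply the hypotheses of the identifiability theorem in [1].

**Definition 2.1.** An estimator *learns $A$ to accuracy $\varepsilon\in(0,1]$* if the following holds for every law of $B$ allowed by Condition 3, with probability at least $3/4$ over $B$. For every topic distribution satisfying Condition 1, with probability at least $3/4$ over the documents, the output has entrywise error at most $\varepsilon$ after relabeling the topics. Learning $(A,H)$ is defined in the same way.

### 2.2 Augmenting depth

Suppose that some matching of $G$ covers all topics. Let $\mu$ be any matching, and let $j_0$ be a topic it does not cover. An *augmenting path of length $\ell$* is a path
$$j_0,\ i_1,\ j_1,\ \dots,\ j_{\ell-1},\ i_\ell$$
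in which $\mu$ matches $i_t$ to $j_t$ for $1\le t<\ell$, and the word $i_\ell$ is uncovered. Such a path exists in the symmetric difference of $\mu$ and a matching that covers all topics. Let $\ell(\mu,j_0)$ be the least length of one.

**Definition 2.2.** The *augmenting depth* of $G$ is $\tau(G)=\max_{\mu,j_0}\ell(\mu,j_0)$.

If every topic has an anchor word, then $\tau(G)=1$. More generally, suppose that the topics split into groups of size at most $s$, each of which can be matched into words used by no other group. Then $\tau(G)\le s$, since one can augment within the group of $j_0$.

Now assume Condition 2. A set $W$ of at most $d$ words contains at most one support. Let $G\ominus W$ be obtained by deleting $W$, together with the topic whose support it contains, if there is one. Define the submatrix $A\ominus W$ in the same way. By (1) and Hall's theorem, $G\ominus W$ has a matching that covers its topics. Put
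$$\tau_1=\max_j\tau(G\ominus N_j),\qquad \tau_2=\max_{|W|\le d}\tau(G\ominus W).$$

**Lemma 2.3.** *Under Condition 2, $\ \tau(G)\le\tau_1\le\tau_2\le\tau(G)+d\Delta^{2\tau(G)}$.*

The proof is in Appendix B.

## 3 Stability result and algorithm

**Theorem 3.1 (Conditioning of a zero pattern).** *Let $G$ be any bipartite graph with a matching that covers all topics, and let $\tau=\tau(G)$.*

*(a) If $B$ is $\sigma$-smooth on $G$ and $\delta\in(0,1)$, then with probability at least $1-\delta$,*
$$s(B)\ \ge\ \sigma^{\tau}\Big(\frac{\delta}{16n^6}\Big)^{\tau+1}.$$

*(b) For each $\sigma\le1/2$, there is a non-negative $\sigma$-smooth $B$ on $G$ that always satisfies $s(B)\le(4d\sigma)^\tau$.*

The proof is in Appendix A.1.

To apply the theorem, we test candidate supports against the empirical column space. Let $\mathcal W$ be a family of non-empty sets of at most $d$ words that includes every $N_j$. If $G$ is known, take just the sets $N_j$. Otherwise take all such sets.

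> **SupportLearn: Learning a topic model by testing supports.**
>
> **Input:** $m$ documents of at least two words, $k$, $\mathcal W$, and $\kappa\in(0,1]$.
>
> 1. Let $\widehat P$ be the average of $(x_1x_2^\top+x_2x_1^\top)/2$. Let $\widehat\Pi$ project onto the eigenvectors of its $k$ largest eigenvalues.
> 2. For each $W\in\mathcal W$, let $u_W$ minimize $\|(I-\widehat\Pi)u\|$ over unit vectors supported in $W$. Accept $W$ if the minimum is below $\kappa/(4n)$.
> 3. For each inclusion-minimal accepted $W$, make $u_W/(\mathbf 1^\top u_W)$ a column of $\widehat A$.
> 4. Return these supports, $\widehat A$, and $\widehat H=\widehat A^{+}\widehat P(\widehat A^{+})^\top$.

After forming $\widehat P$, the algorithm takes time $|\mathcal W|\,\mathrm{poly}(n)$.

**Lemma 3.2.** *Assume Conditions 1 and 2, and suppose that $s(A\ominus W)\ge\kappa$ for all $W\in\mathcal W\cup\{\emptyset\}$. If*
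$$m\ge\Big(\frac{400n^2}{\lambda\varepsilon\kappa^4}\Big)^2, \tag{2}$$
*then with probability at least $3/4$, SupportLearn recovers the supports exactly and $(A,H)$ to within $\varepsilon$.*

The proof is in Appendix C. One may choose $\kappa$ to give equality in (2), so the algorithm need not know $\sigma$ or any depth.

**Theorem 3.3 (Sample complexity).** *Under Conditions 1–3, SupportLearn learns $(A,H)$ to accuracy $\varepsilon$ from*

*(a) $(n/\sigma)^{C\tau_1}(\lambda\varepsilon)^{-2}$ documents, if $G$ is known;*

*(b) $(n^d/\sigma)^{C\tau_2}(\lambda\varepsilon)^{-2}$ documents, if $G$ is unknown apart from $k$ and $d$.*

The proof is in Appendix A.2.

## 4 Lower bounds for learning

The following bounds hold for every estimator, even if $G$ is known. Documents may have any prescribed lengths, and $L$ is their total number of words. In particular, higher-order moments do not help.

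**Theorem 4.1 (Every expanding graph).** *Let $G$ satisfy Condition 2, and let $\sigma\le1/(20d)$ and $\lambda\le1/(3k^3)$.*

*(a) If $\tau(G)\ge2$, then learning $A$ to accuracy $1/(1000d^2)$ requires $L\ge(4d\sigma)^{-\tau(G)}$.*

*(b) Learning $(A,H)$ to accuracy $\sigma/(100k^2d^2)$ requires $L\ge(4d\sigma)^{-\tau_1}$.*

The proof is in Appendix A.3. Part (b) matches the exponent of $1/\sigma$ in Theorem 3.3(a) up to an absolute constant.

**Corollary 4.2.** *Consider a family of graphs satisfying Condition 2 with $\Delta$ bounded. The following are equivalent, where polynomials are in $n,1/\sigma,1/\lambda,1/\varepsilon$.*

1. *The depth $\tau(G)$ is bounded over the family.*
2. *With $G$ unknown, $(A,H)$ can be learned in polynomial time from polynomially many words.*
3. *With $G$ known, $A$ can be learned from polynomially many words.*

Indeed, 1 implies 2 by Lemma 2.3 and Theorem 3.3(b), and 2 implies 3. If 1 fails, fix a graph whose depth exceeds both one and the degree of a proposed polynomial. Letting $\sigma\to0$ in Theorem 4.1(a) refutes 3.

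The obstruction persists when the noise is constant and $A$ is well-conditioned.

**Theorem 4.3 (An exponential example).** *For each $k\ge2$, there is a graph satisfying Condition 2 with $\Delta=3$ such that, for $\sigma=1/10$ and $\lambda=1/(3k^3)$, learning $A$ to accuracy $10^{-4}$ requires $L\ge2^{(k-1)/3}$. Under the law of $B$ that forces this, $A$ always has condition number at most $63$.*

The proof is in Appendix A.4.

## 5 Extension to multiplicative expansion

**Condition 4 (Multiplicative expansion).** We have $k\ge2$, and for some $\beta\in(0,1]$,
$$|N(S)|\ge(1+\beta)(|S|+d)\qquad\text{whenever }|S|\ge2 .$$

**Theorem 5.1.** *Assume Condition 4, let $B$ be $\sigma$-smooth on $G$, and put $\chi=\beta^{-1}\log(\Delta/(\beta\sigma))$. With probability at least $3/4$,*
$$s(B\ominus W)\ge n^{-C\chi}\qquad\text{for all }|W|\le d .$$
*Consequently, under Conditions 1, 3 and 4, SupportLearn learns $(A,H)$ from $n^{O(\chi)}(\lambda\varepsilon)^{-2}$ documents, with $G$ unknown.*

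The proof is in Appendix A.5.

**Remark 5.2.** The exponent must grow like $\log(1/\sigma)$. There are arbitrarily large graphs with $\Delta=4$ and $\beta=1/6$ on which, for all $\sigma\le1/80$ and $\lambda\le1/(3k^3)$, learning $A$ to a fixed constant accuracy requires $n^{\Omega(\log(1/\sigma))}$ words. See Appendix D.

Two gaps remain. We do not know whether the loss $n^{O(\tau)}$ in Theorem 3.1 can be replaced by $\mathrm{poly}(n)\Delta^{O(\tau)}$. We also have no sample lower bound matching the exponent $\tau_2$ in Theorem 3.3(b).

## A Proof of the theorems

A matching $\mu$ defines a digraph on the topics, with an arc $l\to l'$ if $l\ne l'$ and $l$ is adjacent to the word matched to $l'$. Call a topic an *exit* if it is adjacent to an uncovered word. The distance from an uncovered topic $j_0$ to the nearest exit is $\ell(\mu,j_0)-1$.

### A.1 Proof of Theorem 3.1

**Part (a).** Append to $B$ a further $n-k$ columns of independent uniform entries in $[0,1]$, obtaining a square matrix $M$. Call $(i,l)$ a *random position* if it is an edge of $G$ or if $l>k$. Put $\sigma_l=\sigma$ for $l\le k$, and $\sigma_l=1$ for $l>k$.

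The random positions contain a perfect matching, so $M$ is almost surely invertible. The first $k$ rows of $M^{-1}$ form a left inverse of $B$. We bound their entries.

Let $K=4n^4/\delta$, and write $\partial_{il}=\partial/\partial M_{il}$. Consider the inequalities
$$\sigma_l\,|\partial_{il}f|\le K|f|, \tag{3}$$
where $(i,l)$ is a random position and $f$ is $\det M$ or a minor of order $n-1$. Given the other entries, $f=aM_{il}+b$. Thus (3) fails only if $a\neq0$ and $|M_{il}+b/a|<\sigma_l/K$, which has probability at most $2/K$. There are at most $2n^4$ inequalities, so all hold with probability at least $1-\delta$. Assume from now on that they do.

Fix $j_0\le k$ and $i_0\in[n]$. Put $I=[n]\setminus\{i_0\}$ and $J=[n]\setminus\{j_0\}$. Let $g_l$ be the minor that omits row $i_0$ and column $l$. Since $|(M^{-1})_{j_0i_0}|=|g_{j_0}/\det M|$, we may assume that $g_{j_0}\ne0$.

Let $Y=(M_{I,J})^{-1}$, and define $x\in\mathbb R^n$ by $x_{j_0}=1$ and $(Mx)_I=0$. By Cramer's rule, $x_l=\pm g_l/g_{j_0}$. For $i\in[n]$, set
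$$r_i=\max\{\sigma_l|x_l|:\ (i,l)\text{ is a random position}\}.$$
Differentiating $(Mx)_I=0$ gives $\partial_{il}x_j=-Y_{ji}x_l$ for $i\in I$ and $j\in J$. The quotient rule and (3) give $\sigma_l|\partial_{il}x_j|\le2K|x_j|$ at every random position. Therefore
$$|Y_{ji}|\,r_i\le2K|x_j|\qquad(i\in I,\ j\in J). \tag{4}$$

**Claim A.1.** *Let $\rho=1/(4Kn^2)$. There is a bijection $\nu:I\to J$ such that $M_{i\nu(i)}\neq0$ and $|x_{\nu(i)}|\ge\rho r_i$ for all $i\in I$.*

*Proof.* Let $F$ agree with $M_{I,J}$ at the positions $(i,j)$ with $|x_j|<\rho r_i$, and vanish elsewhere. It suffices to show that $M_{I,J}-F$ is invertible, since any non-zero term of its determinant then gives $\nu$. Multiplying on the right by $Y$, we must show that $w=FYw$ forces $w=0$.

If $r_i=0$, then row $i$ of $F$ vanishes, so $w_i=0$. Hence there is a least $c\ge0$ such that $|w_i|\le cr_i$ for all $i$. By (4), $|(Yw)_j|\le2Knc|x_j|$. The entries of $F$ have absolute value at most one, so
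$$|w_i|=|(FYw)_i|\le2Kn^2c\rho\, r_i=cr_i/2 .$$
Thus $c=0$. ∎

The pairs $(i,\nu(i))$ with $\nu(i)\le k$ form a matching of $G$ that misses $j_0$. Take an augmenting path $j_0,i_1,j_1,\dots,i_\ell$ for it with $\ell\le\tau$. We have $r_{i_t}\ge\sigma|x_{j_{t-1}}|$ for $1\le t\le\ell$. By the claim and induction, $|x_{j_t}|\ge(\rho\sigma)^t$ for $t<\ell$. Hence $r_{i_\ell}\ge\sigma(\rho\sigma)^{\ell-1}$.

Because $i_\ell$ is uncovered, either $i_\ell=i_0$ or $\nu(i_\ell)>k$. In the second case, $r_{i_0}\ge|x_{\nu(i_\ell)}|\ge\rho r_{i_\ell}$. In both cases $r_{i_0}\ge(\rho\sigma)^\tau$.

Finally, $\partial_{i_0l}\det M=\pm g_{j_0}x_l$, so (3) gives $|g_{j_0}|r_{i_0}\le K|\det M|$. Thus $|(M^{-1})_{j_0i_0}|\le K(\rho\sigma)^{-\tau}$. It follows that
$$s(B)\ge\frac{(\rho\sigma)^\tau}{nK}\ge\sigma^\tau\rho^{\tau+1}.$$
Since $\rho=\delta/(16n^6)$, this proves (a).

**Part (b).** We use the following test vector.

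**Lemma A.2.** *Let $B$ be supported on $G$, and let $\ell=\ell(\mu,j_0)$. Suppose that the entries on $\mu$ are at least $\alpha\in(0,1]$. Suppose also that in each column, the other entries have absolute sum at most $q\alpha$. Then there is an $x$ with $x_{j_0}=1$ and $\|Bx\|_1\le q^\ell$. If $q\le1/2$, it satisfies $\|x\|_1\le2$.*

*Proof.* Write $B=D+E$, where $D$ contains the entries on $\mu$. Define
$$x^{(0)}=e_{j_0},\qquad x^{(t+1)}=-D^+Ex^{(t)},\qquad x=\sum_{t<\ell}x^{(t)} .$$
Then $\|x^{(t)}\|_1\le q^t$. For $t\ge1$, the vector $x^{(t)}$ is supported on covered topics within distance $t$ of $j_0$. In particular $x_{j_0}=1$.

For $t\le\ell-2$, the support of $x^{(t)}$ contains no exit. So $Ex^{(t)}$ is supported on covered words, and $Dx^{(t+1)}=-Ex^{(t)}$. Since $Dx^{(0)}=0$, the sum telescopes to $Bx=Ex^{(\ell-1)}$. ∎

Let $(\mu,j_0)$ attain $\tau$. Take weights uniform on $[1/2,1]$ on $\mu$, and uniform on $[\sigma,2\sigma]$ on the other edges. The lemma applies with $\alpha=1/2$ and $q=4d\sigma$. Since $\|x\|\ge1$, this proves (b). ∎

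### A.2 Proof of Theorem 3.3

Apply Theorem 3.1(a) to $B\ominus W$ for each $W\in\mathcal W\cup\{\emptyset\}$, with $\delta=1/(4|\mathcal W|+4)$. In case (a), $|\mathcal W|=k$, and all these depths are at most $\tau_1$ by Lemma 2.3. In case (b), $|\mathcal W|\le(n+1)^d$, and they are at most $\tau_2$.

The column sums of $B$ are at most $d$, so $s(A\ominus W)\ge s(B\ominus W)/d$. With probability at least $3/4$, Lemma 3.2 therefore applies with $\kappa=(\sigma/n)^{O(\tau_1)}$ in case (a), and with $\kappa=(\sigma/n^d)^{O(\tau_2)}$ in case (b). ∎

### A.3 Proof of Theorem 4.1

We use Le Cam's two-point method, arranging that both models are typical for the law of $B$.

**The two models.** Suppose that $B$ is as in Condition 3, and that the weights in its column $j$ are uniform on $[1/2,1]$. Let $x$ be a function of the other columns, with $x_j=0$ and $\|x\|_1\le2$. Let $r$ be $Bx$ with its coordinates in $N_j$ set to zero, and suppose that always $\|r\|_1\le\eta$.

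Put $t=1/(40d)$. Let $c_l$ be the column sums of $B$, and let $y_l=c_lx_l$. Then $Ay=Bx$, $\,t\|y\|_1\le1/20$, and $c_j\ge1$. Form $B'$ by replacing $b_j$ with
$$b_j'=b_j+t(Bx-r),$$
and let $A'$ be its normalization. This keeps the support. Given the other columns, it translates a uniform distribution on a cube of side $1/2$ by a vector of $\ell_1$ norm at most $1/20$. So the laws of $B$ and $B'$ are within $1/10$ in total variation.

Let $h=(\mathbf 1+e_U)/(k+1)$, with $U$ uniform on $[k]$. Let $h'=Th$, where
$$T=I+\frac t{c_j}\big((\mathbf 1^\top y)e_j-y\big)e_j^\top .$$
The map $T$ preserves coordinate sums and changes each $h_l$ by at most $h_j/20\le h_l/10$. Hence $h'$ lies in the simplex. Also, $H\succeq I/(k(k+1)^2)$ and $\|T-I\|\le1/10$. So both $H$ and $H'=THT^\top$ are at least $I/(3k^3)$.

The new column sum is $c_j'=c_j+t(\mathbf 1^\top y-\mathbf 1^\top r)$, and $c_j'a_j'=c_ja_j+t(Ay-r)$. Substituting these identities gives
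$$A'h'-Ah=\frac{th_j}{c_j}\big((\mathbf 1^\top r)a_j'-r\big).$$
Couple the documents by using the same $U$ in both models. Each pair of words can then be coupled to differ with probability at most $t\eta$. The two corpora are therefore within $Lt\eta$ in total variation.

Now consider an estimator satisfying Definition 2.1. Its guarantee applies to both $B$ and $B'$ with probability at least $1-\frac14-\frac14-\frac1{10}>0$. Suppose that no output is ever $\varepsilon$-accurate for both models. Then for such a $B$ the corpora have total variation distance at least $1/2$, and so
$$L\ge1/\eta. \tag{5}$$

To handle relabeling, recall that no support contains another. So if the non-zero entries of $a_l$ exceed $2\varepsilon$, then $a_l$ is not entrywise within $2\varepsilon$ of any $a'_{l'}$ with $l'\ne l$. This applies to column $j$ in part (a), and to every column in part (b).

**Claim A.3.** *Suppose that $(Bx)_i\ge0.45$ for some $i\in N_j$, and that $|(Bx)_{i'}|\le0.1$ for all other $i'\in N_j$. Then $a'_{ij}-a_{ij}>1/(500d^2)$.*

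*Proof.* Put $v=c_j-b_{ij}$, so that $v/c_j\ge1/3$. Let $g=(Bx)_i$, and let $g'$ be the sum of $(Bx)_{i'}$ over the other words of $N_j$. The weights in column $j$ are at least $1/2$, so $|g'|\le0.2v$. Since $b_{ij}\le1$ and $c'_j\le1.025d$,
$$a'_{ij}-a_{ij}=\frac{t(gv-g'b_{ij})}{c_jc_j'}\ge\frac{0.25\,t}{3\cdot1.025\,d}=\frac1{492d^2}.\qquad∎$$

**Part (a).** Let $(\mu,j_0)$ attain $\tau(G)\ge2$, and pick $i\in N_{j_0}$. This word is matched to some topic $j$. Restrict $\mu$ to a matching $\mu'$ of $G\ominus N_j$. As shown in Appendix B, $\ell(\mu',j_0)\ge\tau(G)$.

Take weights uniform on $[1/2,1]$ on $\mu'$, on column $j$, and at $(i,j_0)$. Take all other weights uniform on $[\sigma,2\sigma]$. Apply Lemma A.2 to $B\ominus N_j$ with $q=4d\sigma\le1/5$, and extend the resulting vector by $x_j=0$. This gives $\eta=(4d\sigma)^{\tau(G)}$.

Since $\sigma\le1/40$, we have $(Bx)_i\ge1/2-2\sigma\ge0.45$, and $|(Bx)_{i'}|\le4\sigma\le0.1$ for the other $i'\in N_j$. Claim A.3 and (5) finish the proof.

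**Part (b).** Let $j$ and $(\mu,j_0)$ attain $\tau_1$. Take weights uniform on $[1/2,1]$ on $\mu$ and on column $j$, and uniform on $[\sigma,2\sigma]$ elsewhere. Lemma A.2, applied as before, gives $\eta=(4d\sigma)^{\tau_1}$. Moreover,
$$\mathbb E h_{j_0}-\mathbb Eh'_{j_0}=\frac{tc_{j_0}}{kc_j}\ge\frac{\sigma}{40kd^2}.$$
Since $\mathbb Eh=H\mathbf 1$ and $\mathbb Eh'=H'\mathbf 1$, some entry of $H-H'$ is at least $\sigma/(40k^2d^2)>2\varepsilon$. Now apply (5). ∎

### A.4 Proof of Theorem 4.3

Let $N_l=\{l,l+1,l+3\}$ for $l<k$, and let $N_k=\{1,k+3,k+4\}$. All degrees are at most three.

To check (1), let $S\subseteq[k-1]$ have two largest elements $l'<l$. Then $N(S)$ contains $S$, $l+1$ and $l+3$. It contains one further word: $l'+1$ if $l'<l-1$, and $l+2$ otherwise. Thus $|N(S)|\ge|S|+3$. Adding topic $k$ to any non-empty subset of $[k-1]$ adds at least two words, so (1) holds for those sets as well.

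For $l<k$, take $b_{ll}$ uniform on $[0.9,1]$, and the other two weights uniform on $[0.1,0.2]$. Take the weights of topic $k$ uniform on $[1/2,1]$.

The leading $(k-1)\times(k-1)$ block of $B$ has least singular value at least $0.9-0.2-0.2=0.5$. If $\|Bv\|\le1$, then row $k+3$ gives $|v_k|\le2$, and the first $k-1$ rows give $\|v_{[k-1]}\|\le6$. Hence $s(B)\ge1/7$. Also $\|B\|\le3$, and the column sums lie in $[1,3]$. So $A$ has condition number at most $63$.

In $G\ominus N_k$, match word $l$ to topic $l$ for $2\le l<k$. An augmenting path from topic $1$ must reach a word numbered at least $k$, and each step advances by at most three. Its length is therefore at least $(k-1)/3$.

Lemma A.2, with $\alpha=0.9$ and $q=1/2$, provides $x$ as in Appendix A.3, with $j=k$ and $\eta=2^{-(k-1)/3}$. On $N_k$, the vector $Bx$ equals $(b_{11},0,0)$. Claim A.3 gives $a'_{1k}-a_{1k}>1/4500>2\cdot10^{-4}$, and (5) applies. ∎

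### A.5 Proof of Theorem 5.1

Put
$$\theta=\frac{\sigma}{16n^2},\qquad R=\frac{4\Delta}\theta,\qquad Q=\frac{4\Delta}\sigma,\qquad\psi(t)=\max(1,|t|/Q).$$
With probability at least $7/8$, every weight has absolute value at least $\theta$.

**Integer vectors.** Call two topics adjacent if they share a word. For $z\in\mathbb Z^k$, let $z_{(1)}\ge z_{(2)}$ be its two largest absolute entries, and let $\Psi(z)=\prod_l\psi(z_l)$. Let $\mathcal Z$ consist of the vectors with connected support such that
$$z_{(2)}\ge Q(n+1)^{1/\beta},\qquad z_{(1)}\le Rz_{(2)}.$$
Say that $z$ *cancels* if $|(Bz)_i|\le2\Delta$ for all $i$ outside some set $W$ of at most $d$ words.

Fix $z\in\mathcal Z$ and $W$. Let $\bar z_i$ be the largest $|z_l|$ among the neighbors of word $i$, or zero if there are none. By the density bound and the independence of the rows, $z$ cancels outside $W$ with probability at most $\prod_{i\notin W}\psi(\bar z_i)^{-1}$. With $S_t=\{l:|z_l|\ge t\}$, Condition 4 gives
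$$\begin{aligned}
\sum_{i\notin W}\log\psi(\bar z_i)&=\int_Q^\infty|N(S_t)\setminus W|\,\frac{dt}t
\ \ge\int_Q^{z_{(2)}}\big((1+\beta)|S_t|+\beta d\big)\frac{dt}t\\
&\ge(1+\beta)\log\frac{\Psi(z)}R+d\log(n+1).
\end{aligned}$$
There are at most $(n+1)^d$ sets $W$. So $z$ cancels with probability at most $R^2\Psi(z)^{-1-\beta}$.

A connected set of $s$ topics is traversed by a walk of fewer than $2s$ steps, so there are at most $n\Delta^{4s}$ such sets. Comparison with an integral gives $\sum_{t\in\mathbb Z\setminus\{0\}}\psi(t)^{-1-\beta/2}\le6Q/\beta$. Hence, with $\Lambda=12\Delta^4Q/\beta$,
$$\mathbb E\sum_{z\in\mathcal Z\text{ cancels}}\Psi(z)^{\beta/2}\Lambda^{-|\operatorname{supp}z|}\le R^2n\sum_{s\ge1}2^{-s}=R^2n .$$
By Markov's inequality, with probability at least $7/8$ every term is at most $8R^2n$. Then every canceling $z\in\mathcal Z$ satisfies
$$\sum_{l\in\operatorname{supp}z}\log(2|z_l|)\le a\,|\operatorname{supp}z|+b, \tag{6}$$
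where
$$a=\log(2Q)+\tfrac2\beta\log\Lambda=O(\chi),\qquad b=\tfrac2\beta\log(8R^2n)=O(\chi\log n).$$
Assume both events of probability $7/8$.

**Real vectors.** Put
$$u_1=\max\{2a,\ 2b,\ \log(RQ(n+1)^{1/\beta})\},\qquad u_2=u_1+2a(\log_2k+1).$$
Then $u_2=O(\chi\log n)$. Fix $W$ with $|W|\le d$. Let $x$ be supported on the topics of $G\ominus W$, with $\|x\|_\infty=|x_{j_0}|=1$. Suppose, for a contradiction, that $|(Bx)_i|\le e^{-u_2}$ for all $i\notin W$.

Topic $j_0$ has a word outside $W$, and $e^{-u_2}\le\theta/2$. Some other topic $j_1$ using that word must therefore have $|x_{j_1}|\ge\theta/(2\Delta)=2/R$.

For $u\ge0$, let $T_u$ be the connected component of $j_0$ in $\{l:e^u|x_l|\ge1\}$. Define
$$f(u)=\sum_{l\in T_u}\log(e^u|x_l|).$$
The sets $T_u$ increase with $u$. Thus $f(u)\ge u$, and $f(u+2a)\ge f(u)+2a|T_u|$.

For $u\in[u_1,u_2]$, obtain $z$ by rounding $e^ux$ toward zero on $T_u$ and setting the other coordinates to zero. Then $2|z_l|\ge e^u|x_l|$ on $T_u$. Since $j_1\in T_u$, we have $e^u/R\le z_{(2)}\le z_{(1)}\le e^u$. So $z\in\mathcal Z$.

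If $i\in N(T_u)\setminus W$, then every neighbor $l$ of $i$ satisfies $|z_l-e^ux_l|<1$, by the maximality of $T_u$. Hence $|(Bz)_i|\le1+\Delta\le2\Delta$. If $i\notin N(T_u)$, then $(Bz)_i=0$. Thus $z$ cancels.

By (6), $f(u)\le a|T_u|+b$. Since $f(u)\ge2b$, we get $f(u)\le2a|T_u|$. Throughout $[u_1,u_2]$, therefore,
$$f(u)\le2ak\qquad\text{and}\qquad f(u+2a)\ge2f(u).$$
But $f(u_1)\ge2a$, so $\lfloor\log_2k\rfloor+1$ doublings give a contradiction.

Hence $s(B\ominus W)\ge e^{-u_2}/\sqrt k\ge n^{-C\chi}$. The learning statement follows from $s(A\ominus W)\ge s(B\ominus W)/d$ and Lemma 3.2. ∎

## B Proof of Lemma 2.3

Let $(\mu,j_0)$ attain $\tau(G)$, and let $j\ne j_0$. Restricting $\mu$ to $G\ominus N_j$ uncovers none of the remaining words. So every augmenting path from $j_0$ for the restriction is also one for $\mu$. This proves $\tau(G)\le\tau_1$. The inequality $\tau_1\le\tau_2$ is immediate.

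For the last inequality, put $\tau=\tau(G)$ and $G'=G\ominus W$. Let $(\mu,j_0)$ attain $\ell=\tau(G')$, with shortest augmenting path $j_0,i_1,j_1,\dots,i_\ell$. Define the *level* of a topic as its distance from $j_0$ in the digraph of $\mu$ on $G'$. Then $j_t$ has level $t$, and all exits have level at least $\ell-1$.

For $0\le p<\ell$, form $\mu_p$ by rematching $i_t$ to $j_{t-1}$ for $1\le t\le p$. This matching misses $j_p$ and covers the same words as $\mu$. No word has moved to a partner of higher level. So each arc in the digraph of $\mu_p$ raises the level by at most one. Augmenting paths for $\mu_p$ from $j_p$ within $G'$ therefore have length at least $\ell-p$.

In $G$, there is such a path of length at most $\tau$. If $p<\ell-\tau$, this path cannot lie in $G'$, so it meets $W$. Then $j_p$ is within distance $2\tau-1$ of $W$ in $G$. At most $d\Delta^{2\tau}$ topics are that close to $W$. Hence $\ell-\tau\le d\Delta^{2\tau}$. ∎

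## C Proof of Lemma 3.2

Let $P=\mathrm{Pairs}$, and let $\Pi$ project onto the column space of $A$. Since $\mathbb E\|\widehat P-P\|_F^2\le1/m$, with probability at least $3/4$ we have
$$\|\widehat P-P\|\le\eta:=\frac{\lambda\varepsilon\kappa^4}{200n^2}.$$
Weyl's inequality gives $\|(I-\widehat\Pi)P\|\le2\eta$. The $k$-th eigenvalue of $P$ is at least $\lambda\kappa^2$. As the two projections have equal rank,
$$\|\widehat\Pi-\Pi\|=\|(I-\widehat\Pi)\Pi\|\le\zeta:=\frac{\varepsilon\kappa^2}{100n^2}.$$

Let $u$ be a unit vector supported in $W\in\mathcal W$. Write $\Pi u=Av$ and $t=\|u-Av\|$. The restriction of $Av$ to the complement of $W$ has norm at most $t$. So the restriction of $v$ to the topics of $G\ominus W$ has norm at most $t/\kappa$. Since $\|A\|\le n$, there are two cases:

- If $W$ contains no support, then $1=\|u\|\le2nt/\kappa$.
- If $W\supseteq N_j$, then $\|u-v_ja_j\|\le2nt/\kappa$.

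In the first case, the minimum in step 2 is at least $\kappa/(2n)-\zeta$, so $W$ is rejected. In the second case, the vector $a_j/\|a_j\|$ shows that the minimum is at most $\zeta$, so $W$ is accepted. The minimal accepted sets are thus exactly the supports.

For $u=u_{N_j}$ we have $t\le2\zeta$, so $\|u-v_ja_j\|\le\xi:=\varepsilon\kappa/(25n)$. Since $\|a_j\|\le1$ and $\mathbf 1^\top a_j=1$, it follows that $|v_j|\ge1-\xi$ and $|\mathbf 1^\top u-v_j|\le\sqrt n\,\xi$. Therefore
$$\|\widehat a_j-a_j\|\le\frac{2\sqrt n\,\xi}{1-2\sqrt n\,\xi}\le4\sqrt n\,\xi,\qquad\|\widehat A-A\|\le4n\xi=0.16\,\varepsilon\kappa .$$
Hence $\|\widehat A^+\|\le2/\kappa$ and $\|\widehat A^+A-I\|\le0.32\varepsilon$. Finally, $\lambda\le\|H\|\le1$ gives
$$\|\widehat H-H\|\le3(0.32\varepsilon)+4\eta/\kappa^2\le\varepsilon.\qquad∎$$

## D Proof of Remark 5.2

By [9], there are arbitrarily large connected $4$-regular graphs on $k$ vertices with girth $g=\Omega(\log k)$ and $g\ge4$. Use the vertices as topics and the edges as words. Then $n=2k$ and $d=\Delta=4$.

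A set of $s$ topics spans at most $\min(s^2/4,\,2s)$ edges, since the graph is triangle-free and $4$-regular. So it uses at least $\max(4s-s^2/4,\,2s)$ words. The first term is at least $\frac76(s+4)$ for $2\le s\le5$, and the second is at least $\frac76(s+4)$ for $s\ge6$. Thus Condition 4 holds with $\beta=1/6$.

Take a breadth-first tree from a vertex $j_0$, and match each tree edge to its endpoint farther from $j_0$. An exit at depth $t$ meets a non-tree edge, which closes a cycle of length at most $2t+2$. Hence $\tau(G)\ge g/2$. Theorem 4.1(a) now gives
$$L\ge(16\sigma)^{-g/2}=n^{\Omega(\log(1/\sigma))}.\qquad∎$$
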